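# A One-Parameter Proof of the Minimax Theorems for Reserve Prices under Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who has never posted a reserve below $\lambda$ has never seen a value below $\lambda$. Under a monotone hazard rate (MHR), Marla, Xu and Zhou determined when such data identify an optimal reserve for a second-price auction. They proved that otherwise a unique reserve minimizes worst-case regret, and that a plug-in rule approaches the minimum at the optimal rate $N^{-2/5}$. We give a simpler, self-contained proof of these results.

Every hidden cumulative hazard lies above one explicit convex function, the floor. We show that a worst case is always obtained by interpolating the floor linearly at three points $0,t,\lambda$. The range of $t$ is a fixed interval, so attainment of the worst case and its stability under estimation error follow at once. We recover the learning bound for the original algorithm with the original constants. The matching lower bound follows from an explicit instance with only two relevant hidden distributions.

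## 1 Introduction

A reserve price also acts as a filter on the seller's records. Bidders who clear it reveal their values, and the others are only counted. The best reserve depends on the value distribution [Mye81], so a seller considering a lower reserve needs exactly the information that was filtered out.

Marla, Xu and Zhou [MXZ26] solve this problem under MHR. They judge a reserve by its largest regret over all distributions consistent with the records. They characterize the best reserve and show how to learn it from $N$ censored observations.

### 1.1 A moving set of distributions

The consistent distributions form an infinite-dimensional set, and the set moves when its defining parameters are estimated. The proof in [MXZ26] treats these difficulties separately. One construction reduces the worst case to two hazard levels. A second transports hazards from one set to another by rescaling, clipping and refilling them. A third argument, based on almost-everywhere differentiability, locates an instance for the lower bound. We ask:

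> *Can one family of distributions describe the worst case for all parameter values at once?*

### 1.2 Main results

The main result of [MXZ26] is a chain of four MHR theorems, ending in the plug-in guarantee. We prove all four at full strength, together with the matching lower bound. No result of that paper is assumed.

| Result | In [MXZ26] | Here |
|---|---|---|
| When minimax regret is zero | Theorem 3.6 | Theorem 3.1 |
| Form of the worst case | Theorem 4.2 | Theorem 4.1, Corollary 4.2 |
| Unique minimax reserve | Theorem 4.3, Proposition 4.1 | Theorem 4.3 |
| Plug-in guarantee | Theorem 5.5 | Theorem 5.2 |
| Matching lower bound | Proposition 5.6 | Proposition 5.3 |

**Minimax pricing.** The intermediate value theorem reduces the worst case to curves $H_t$ indexed by one number $t\in[0,\lambda]$. This strengthens the two-parameter reduction of [MXZ26]. The same curves show when identification fails.

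**Learning from finite data.** To compare the true and estimated problems, we use the same $t$ in both. This replaces the transport construction with a single inequality. Integrating the resulting tail bound gives expected regret without separate moment estimates.

**Optimality of the rate.** On an explicit range of parameters, worst-case regret is the larger of two elementary integrals. This removes the need for a uniform sharp-minimum lemma and for the differentiability argument.

We do not revisit the other learning rules of [MXZ26] or its extensions beyond MHR.

### 1.3 Related work

The model, the algorithm and the results being reproved are due to [MXZ26], which builds on the censored-data criteria of Bu et al. [BSW23] and Hssaine and Sinclair [HS24]. We know of no other proof of these results. We keep several of its ingredients: the revenue identity, comparison with chords, the balancing of two directional losses, the projection and concentration steps, and the base tail in the lower bound.

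Piecewise exponential extremal distributions for MHR go back to Barlow and Marshall [BM64]. For a single buyer facing a posted price, Allouah et al. [ABB23] reduce the worst case to one parameter. Bahamou et al. [BBM24] treat several observed prices, for regular and unrestricted distributions, by adding one point on an envelope and interpolating. Our family is the analogue of theirs. Their theorems do not apply here, since auction revenue also depends on the distribution between the two prices compared. One-parameter families also appear for regular distributions in [MXZ26, Appendix C]. Our contribution is to show that such a family solves the MHR auction problem and gives its stability as well.

### 1.4 Organization and notation

Section 2 gives the model. Sections 3–5 state the results on identification, minimax pricing and learning, and Section 6 concludes. Appendices A and B contain the proofs. We write $(x)_+=\max\{x,0\}$. At a kink, a prime denotes the right derivative.

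## 2 Model and Objective

### 2.1 Auction and revenue

There are $n\ge2$ bidders with independent values from an absolutely continuous distribution $F$ on $[0,\infty)$ with finite mean. If $V_{(1)}\ge V_{(2)}$ are the two highest values, reserve $r$ collects $r\mathbf 1\{V_{(1)}\ge r\}+(V_{(2)}-r)_+$. Expected revenue is therefore
$$
R_F(r)=r\bigl(1-F(r)^n\bigr)+\int_r^\infty\mathbb P(V_{(2)}>x)\,dx. \tag{2.1}
$$
This function is continuous, nonnegative and vanishes at infinity, so it has a maximum $R_F^*$. The distribution is *MHR* if its cumulative hazard $H_F=-\log(1-F)$ is convex where $F<1$. As in [MXZ26], the support may start above zero.

### 2.2 Censoring and regret

The true distribution $G$ is MHR. The seller has $N$ independent records. Each shows a value drawn from $G$ if that value is at least $\lambda>0$, and shows no bid otherwise. Assume $0<G(\lambda)<1$, and put
$$
A=H_G(\lambda),\qquad h_0=H_G'(\lambda),\qquad q=e^{-A}.
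$$
Convexity gives $0<A\le\lambda h_0$. A *completion* is an MHR distribution that agrees with $G$ on $[\lambda,\infty)$. Worst-case regret and minimax regret are
$$
W_G(r)=\sup_{F\text{ a completion}}\{R_F^*-R_F(r)\},\qquad \Delta=\Delta(G)=\inf_{r\ge0}W_G(r).
$$

## 3 Identifiability under MHR

### 3.1 The floor and its interpolants

Call $(A,h_0)$ *feasible* if $h_0>0$ and $0\le A\le\lambda h_0$. Its *floor* is
$$
\ell(x)=\bigl(A-h_0(\lambda-x)\bigr)_+,\qquad 0\le x\le\lambda,
$$
which vanishes up to $\tau=\lambda-A/h_0$. A *body* is a convex function $H\ge\ell$ on $[0,\lambda]$ with $H(0)=0$ and $H(\lambda)=A$. For $0\le x<\lambda$, convexity gives
$$
\ell(x)\le H(x)\le Ax/\lambda,\qquad 0\le H'(x)\le h_0,\qquad H(x)\le xH'(x). \tag{3.1}
$$
Bodies are exactly the cumulative hazards of completions, restricted to $[0,\lambda]$. Indeed, such a cumulative hazard is nonnegative and lies above its right tangent at $\lambda$. Conversely, a body has slope at most $h_0$, so it joins $H_G$ convexly.

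For $t\in[0,\lambda]$, let **$H_t$ be the piecewise linear interpolant of $\ell$ at $0,t,\lambda$.** It is a body because $\ell$ is convex. Both $H_0$ and $H_\lambda$ are the *chord* $Ax/\lambda$, and $H_\tau$ is the floor. For $0<t<\lambda$,
$$
H_t(x)=\frac{Ax}{\lambda}-\Bigl(\frac{At}{\lambda}-\ell(t)\Bigr)\min\Bigl\{\frac xt,\frac{\lambda-x}{\lambda-t}\Bigr\}.
$$
The minimum lies in $[0,1]$, and its coefficient tends to zero as $t$ tends to $0$ or $\lambda$. Hence $H_t(x)$ is jointly continuous on $[0,\lambda]^2$.

### 3.2 Comparing two reserves

At a price with cumulative hazard $z$, the probabilities of no bid, exactly one bid and at most one bid are
$$
P(z)=(1-e^{-z})^n,\qquad k(z)=n(1-e^{-z})^{n-1}e^{-z},\qquad Q(z)=P(z)+k(z).
$$
Here $P'=k\in[0,1]$. Also $Q'(z)=n(n-1)(1-e^{-z})^{n-2}e^{-2z}\in[0,2]$, since this is twice the probability of exactly two bids.

Put $R_H(r)=\int_0^rQ(H(x))\,dx-rP(H(r))$. By (2.1), this equals $R_F(r)-R_F(0)$ when $H=H_F$. The gain from replacing reserve $r$ by $s$ is
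$$
D_H(r,s):=R_H(s)-R_H(r)=rP(H(r))-sP(H(s))+\int_r^sQ(H(x))\,dx, \tag{3.2}
$$
and
$$
R_H'(x)=k(H(x))\bigl(1-xH'(x)\bigr). \tag{3.3}
$$
For $r,s\in[0,\lambda]$, (3.2) gives $D_H(r,s)\le\lambda$. Since $r+s+2|r-s|\le3\lambda$, it also gives
$$
|D_H(r,s)-D_{\tilde H}(r,s)|\le3\lambda\|H-\tilde H\|_\infty. \tag{3.4}
$$

For $r\in[0,\lambda]$, with $H$ ranging over bodies, define
$$
L(r)=\sup_{H,\ 0\le s\le r}D_H(r,s),\qquad U(r)=\sup_{H,\ r\le s\le\lambda}D_H(r,s),\qquad \mathsf W=\max\{L,U\}.
$$
These functions are nonnegative and, for given $n$ and $\lambda$, depend only on $(A,h_0)$. By (3.3), all three are Lipschitz with constant $\max\{1,\lambda h_0\}$.

Above $\lambda$, every completion has revenue $R_G$. Its derivative is (3.3) with $H=H_G$ where $G<1$, and it vanishes where $G=1$. If $\lambda h_0\ge1$, this revenue is nonincreasing on $[\lambda,\infty)$, and therefore
$$
W_G=\mathsf W\ \text{ on }[0,\lambda],\qquad W_G\ge\mathsf W(\lambda)\ \text{ on }[\lambda,\infty),\qquad \Delta=\min_{[0,\lambda]}\mathsf W. \tag{3.5}
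$$

### 3.3 When regret vanishes

**Theorem 3.1 (Zero regret).** *We have $\Delta=0$ if and only if $\lambda h_0\le1$ or $A=\lambda h_0$. When $\lambda h_0\le1$, any reserve maximizing $R_G$ on $[\lambda,\infty)$ is optimal under all completions.*

The remaining pairs, with $0<A<\lambda h_0$ and $\lambda h_0>1$, are called *nonidentifiable*. For them, the chord has the unique best reserve
$$
r_c(A)=\min\{\lambda,\lambda/A\},
$$
and another interpolant prefers a lower one (Appendix A.1).

## 4 Minimax Reserve under MHR

### 4.1 One-parameter worst cases

Hold a body fixed at the larger of two reserves. By (3.2), raising the curve to the left of that point favors the larger reserve, and lowering it favors the smaller. The interpolants allow both moves.

**Theorem 4.1 (Reduction to interpolants).** *Let $(A,h_0)$ be feasible and $r,s\in[0,\lambda]$. The supremum of $D_H(r,s)$ over bodies is attained by some $H_t$, with $t\ge s$ if $s\ge r$ and with $t\le\min\{r,\tau\}$ if $s<r$. The suprema defining $L$ and $U$ are attained by such pairs $(s,t)$, and*
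$$
\mathsf W(r)=\max_{s,t\in[0,\lambda]}D_{H_t}(r,s). \tag{4.1}
$$

Each $H_t$ is one of the *two-level bodies*
$$
H_{a,b}(x)=\max\{ax,\ A-b(\lambda-x)\},\qquad 0\le a\le A/\lambda\le b\le h_0,
$$
so the reduction of [MXZ26] follows.

**Corollary 4.2 (Two hazard levels).** *For a nonidentifiable pair and $r\in[0,\lambda]$, a two-level body attains $W_G(r)$. For fixed $s\ne r$, some two-level maximizer of $D_H(r,s)$ breaks at $s$ if $s>r$, and within $[s,r]$ if $s<r$. A linear body counts as breaking anywhere.*

### 4.2 Balancing the two losses

**Theorem 4.3 (Unique minimax reserve).** *For a nonidentifiable pair, $L$ is continuous and nondecreasing, and $U$ is continuous and nonincreasing. Each is strictly monotone where positive. There is exactly one minimax reserve $r^\dagger$, and*
$$
L(r^\dagger)=U(r^\dagger)=\Delta>0,\qquad \frac1{h_0}<r^\dagger<\min\Bigl\{\lambda,\ \lambda-\frac{A-1}{h_0}\Bigr\}.
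$$
*The function $\mathsf W$ is strictly decreasing on $[0,r^\dagger]$ and strictly increasing on $[r^\dagger,\lambda]$. The quantities $r^\dagger$, $\Delta$ and $W_G|_{[0,\lambda]}$ depend on $G$ only through $(A,h_0)$.*

Appendices A.2 and A.3 prove these three statements.

## 5 Learning from Censored Bids

### 5.1 Stability and the plug-in rule

The maximization in (4.1) runs over the same square for every feasible pair. Only the floor moves, and interpolation cannot enlarge a uniform error.

**Lemma 5.1 (Stability).** *If $\mathsf W$ and $\tilde{\mathsf W}$ belong to feasible pairs $(A,h_0)$ and $(\tilde A,\tilde h_0)$, then*
$$
\|\mathsf W-\tilde{\mathsf W}\|_\infty\le3\lambda\bigl(|A-\tilde A|+\lambda|h_0-\tilde h_0|\bigr).
$$

*Proof.* For every $t$, we have $\|H_t-\tilde H_t\|_\infty\le\|\ell-\tilde\ell\|_\infty\le|A-\tilde A|+\lambda|h_0-\tilde h_0|$. Apply (3.4) and (4.1). ∎

Let $p$ be the density of a value conditional on being observed. We assume that $p$ is $C^2$ on an interval $[\lambda,\lambda+\bar b]$ with $\bar b>0$, and that $p\le\bar g$ and $|p''|\le\bar g_2$ there. Then $h_0=p(\lambda)$.

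Fix constants $c_b,c_{\rm g}>0$, $m_{\min}\ge1$ and an integer $M\ge2$. The local-linear histogram of [MXZ26] is a kernel estimator with the step kernel
$$
K(z)=\frac{Mw_j(S_2-S_1z_j)}{S_0S_2-S_1^2}\quad\text{for }\frac{j-1}M\le z<\frac jM,\quad j=1,\dots,M,
$$
and $K=0$ elsewhere. Here $z_j=(j-\frac12)/M$, $w_j=\frac34(1-z_j^2)$ and $S_i=\sum_jw_jz_j^i$. We use only that $\int K=1$, $\int zK=0$ and $\bar K:=\|K\|_\infty<\infty$.

**Algorithm 5.1** (Plug-in reserve $\hat r$ of [MXZ26]).

1. Let $Y_1,\dots,Y_m$ be the observed bids, and set $\hat A=-\log(m/N)$. If $m<m_{\min}$, return $r_c(\hat A)$, where $r_c(0)=\lambda$ and $r_c(\infty)=0$.
2. With $b_N=c_bN^{-1/5}$, set $\hat h=(mb_N)^{-1}\sum_iK((Y_i-\lambda)/b_N)$.
3. Let $(\bar A,\lambda\bar h)$ be the Euclidean projection of $(\hat A,\lambda\hat h)$ onto $\{(x_1,x_2):0\le x_1\le x_2,\ x_2\ge1\}$.
4. If $\bar A=0$ or $\lambda\bar h=1$, return $\lambda$. If $\bar A=\lambda\bar h$, return $r_c(\bar A)$.
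5. For the pair $(\bar A,\bar h)$, take grids for $r$, $a$ and $b$ that include their endpoints and have mesh at most $\varepsilon_N=c_{\rm g}N^{-1/2}$. Return the smallest grid reserve $r$ minimizing the maximum of $D_{H_{a,b}}(r,s)$ over grid levels $a,b$ and all $s\in[0,\lambda]$.

### 5.2 Upper and lower bounds

Define
$$
\kappa_A=\frac{\sqrt2}q,\qquad \kappa_h=\frac{\bar g_2c_b^2}2\int z^2|K(z)|\,dz+\bar K\sqrt{\frac{4\bar g}{qc_b}}+1,
$$
$$
C_\star=6\sqrt2\,\lambda(\kappa_A+\lambda\kappa_h),\qquad C_{\rm num}=3\lambda^2+\max\{1,\lambda h_0\},
$$
$$
N_0(y)=\max\Bigl\{\frac{2y^2}{q^2},\ \frac{2m_{\min}}q,\ \Bigl(\frac{c_b}{\bar b}\Bigr)^5,\ \Bigl(\frac{8\bar Ky}{3qc_b}\Bigr)^{5/2}\Bigr\}.
$$

**Theorem 5.2 (Plug-in guarantee).** *Assume $\lambda h_0\ge1$ and the smoothness condition above. If $y\ge1$ and $N\ge N_0(y)$, then with probability at least $1-4e^{-y^2}$,*
$$
W_G(\hat r)\le\Delta+C_\star\,y\,N^{-2/5}+c_{\rm g}C_{\rm num}N^{-1/2}. \tag{5.1}
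$$
*If $N\ge3$ and $N\ge N_0(\sqrt{\log N})$, then*
$$
\mathbb E\,W_G(\hat r)\le\Delta+2C_\star N^{-2/5}+c_{\rm g}C_{\rm num}N^{-1/2}+4\lambda/N. \tag{5.2}
$$

Taking $y^2=\log(6/\delta)$ gives the bound of [MXZ26, Theorem 5.5], with the same $C_\star$ and $C_{\rm num}$ and a sample threshold that is no larger. Since $h_0\le\bar g$, both bounds are uniform over classes with common $\bar b,\bar g,\bar g_2$ and with $q$ bounded away from zero. The boundary cases $\lambda h_0=1$ and $A=\lambda h_0$ are included.

**Proposition 5.3 (Optimality of the exponent).** *Fix $n\ge2$ and $\lambda>0$. There are $c>0$ and a class $\mathcal G_{\rm int}$ of MHR distributions such that, for all large $N$, every possibly randomized rule $r^\pi$ based on $N$ records satisfies*
$$
\sup_{G\in\mathcal G_{\rm int}}\mathbb E_G\bigl[W_G(r^\pi)-\Delta(G)\bigr]\ge cN^{-2/5}.
$$
*The class has common smoothness bounds, and its pairs $(A,h_0)$ lie in a compact set of nonidentifiable pairs. It consists of one base distribution and a sequence of local perturbations of its tail. The base has an exponential body, $A=1/4$ and $\lambda h_0=1+1/(16n)$.*

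Appendix B proves both results.

## 6 Conclusion

The worst hidden distributions are indexed by a single price, and the range of that price does not depend on the data. This reduces the population problem to a maximum over a square and makes its stability immediate. What remains of the learning guarantee is standard estimation of a probability and a boundary density.

## A Proofs for the Population Problem

### A.1 Zero regret

*Proof of Theorem 3.1.* If $\lambda h_0\le1$, then (3.3) is nonnegative for every body, so a best reserve in the common tail is optimal under every completion. If $A=\lambda h_0$, the floor equals the chord, so $G$ is the only completion. In both cases $\Delta=0$.

Now let the pair be nonidentifiable, so that $0<\tau<\lambda$. By (3.5), it suffices to show that $\mathsf W>0$ on $[0,\lambda]$. By (3.3), the chord's only best reserve there is $r_c=r_c(A)$, so $\mathsf W(r)>0$ for $r\ne r_c$.

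If $A\le1$, then $r_c=\lambda$, and the floor's revenue strictly decreases just below $\lambda$ because $\lambda h_0>1$. If $A>1$, take $0<t<\min\{\tau,r_c\}$. On $(t,\lambda)$, the body $H_t$ is positive with slope $A/(\lambda-t)>1/r_c$, so its revenue strictly decreases just below $r_c$. Either way, $\mathsf W(r_c)>0$. ∎

### A.2 Reduction to interpolants

*Proof of Theorem 4.1.* Fix a body $H$ and put $v=\max\{r,s\}$. The continuous function $t\mapsto H_t(v)$ equals $Av/\lambda$ at $t=0$ and $t=\lambda$. It equals $\ell(v)$ at $t=v$ and $t=\tau$. By (3.1), $H(v)$ lies between these two values.

If $s\ge r$, choose $t\in[v,\lambda]$ with $H_t(v)=H(v)$. On $[0,v]$, the function $H_t$ is a chord of $H$, so $H_t\ge H$ there.

If $s<r$, choose $t\in[0,\min\{v,\tau\}]$ with $H_t(v)=H(v)$, taking $t=\tau$ when $v=\lambda$. Then $H_t\le H$ on $[0,v]$. For $v=\lambda$, this is just $\ell\le H$. For $v<\lambda$, the function $H_t$ vanishes on $[0,t]$ and then follows the secant of $H$ through $v$ and $\lambda$, which lies below $H$ to the left of $v$.

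Since $P$ and $Q$ are nondecreasing, (3.2) gives $D_{H_t}(r,s)\ge D_H(r,s)$ in both cases. All the suprema are attained because $D_{H_t}(r,s)$ is continuous on the compact sets $\{(s,t):r\le s\le t\le\lambda\}$ and $[0,r]\times[0,\min\{r,\tau\}]$. ∎

*Proof of Corollary 4.2.* The first claim follows from (3.5) and (4.1). For the second, take the maximizer $H_t$ of Theorem 4.1. If $s\le t\le r$, it already has the required break. Otherwise, interpolate $H_t$ at $0,s,\lambda$. The resulting body breaks at $s$ and agrees with $H_t$ between $r$ and $s$, so (3.2) is unchanged. ∎

### A.3 The minimax reserve

*Proof of Theorem 4.3.* Suppose $L(r)>0$, and let $H$ and $s<r$ attain it. Then $R_H'(x)<0$ for some $x<r$, which means $H(x)>0$ and $xH'(x)>1$. Both inequalities persist to the right of $x$. Hence $L(r')\ge D_H(r',s)>L(r)$ for every $r'>r$.

Suppose $U(r)>0$. By Theorem 4.1, it is attained by some $s>r$ and a body with $H(x)=ax$ on $[0,s]$. The derivative $k(ax)(1-ax)$ is positive somewhere in $(r,s)$, and hence on all of $(0,r]$. So $U(r')\ge D_H(r',s)>U(r)$ for every $r'<r$.

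Since $L,U\ge0$, this proves the monotonicity claims. Both functions are continuous and $L(0)=U(\lambda)=0$, so they agree at some $r^\dagger$. Their common value is positive by Theorem 3.1. Thus $\mathsf W=U$ strictly decreases up to $r^\dagger$, and $\mathsf W=L$ strictly increases afterwards.

By (3.1), every body has $xH'(x)\le1$ for $x\le1/h_0$, so $L(1/h_0)=0$. Put $u=\min\{\lambda,\lambda-(A-1)/h_0\}$. For $u\le x<\lambda$ we have $xH'(x)\ge\ell(x)\ge1$, so $U(u)=0$. Therefore $1/h_0<r^\dagger<u$. In particular $\mathsf W(\lambda)>\Delta$. Now (3.5) gives uniqueness among all $r\ge0$, and dependence on $G$ only through $(A,h_0)$. ∎

## B Proofs for Learning

We use three textbook inequalities; see [BLM13, Chapter 2] and [Tsy09, Section 2.4].

- *Hoeffding.* The mean of $N$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $y/\sqrt{2N}$ with probability at most $2e^{-y^2}$.
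- *Bernstein.* Suppose $m$ i.i.d. variables have variance at most $\sigma^2$ and lie within $B$ of their expectation. Their mean differs from it by more than $\sigma y\sqrt{2/m}+2By^2/(3m)$ with probability at most $2e^{-y^2}$.
- *Pinsker, combined with $\mathrm{KL}\le\chi^2$.* For probability measures $\mu\ll\nu$, we have $\mathrm{TV}(\mu^{\otimes N},\nu^{\otimes N})\le\sqrt{N\chi^2(\mu\|\nu)/2}$.

### B.1 The upper bound

*Proof of Theorem 5.2.* **From estimation error to regret.** Let $\bar{\mathsf W}$ be the objective of the projected pair. Projection onto a closed convex set containing $(A,\lambda h_0)$ does not increase the Euclidean distance to that point. Lemma 5.1 therefore gives
$$
\|\bar{\mathsf W}-\mathsf W\|_\infty\le e_N:=3\sqrt2\,\lambda\bigl(|\hat A-A|+\lambda|\hat h-h_0|\bigr).
$$
Rounding $a,b$ to the grid moves $H_{a,b}$ by at most $\lambda\varepsilon_N$. By (3.4) and (4.1), the objective in step 5 lies between $\bar{\mathsf W}-3\lambda^2\varepsilon_N$ and $\bar{\mathsf W}$. Hence $\bar{\mathsf W}(\hat r)\le\bar{\mathsf W}(r)+3\lambda^2\varepsilon_N$ for every grid reserve $r$. If step 4 returns $\hat r$, then $\bar{\mathsf W}(\hat r)=0$ by (3.3), and the inequality holds for all $r$. Taking $r$ within $\varepsilon_N$ of a minimizer of $\mathsf W$ gives
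$$
W_G(\hat r)\le\Delta+2e_N+C_{\rm num}\varepsilon_N\qquad\text{whenever }m\ge m_{\min}. \tag{B.1}
$$

**Estimation error.** By Hoeffding, $|m/N-q|\le y/\sqrt{2N}\le q/2$ except with probability at most $2e^{-y^2}$. On this event, $m\ge Nq/2\ge m_{\min}$ and $|\hat A-A|\le(2/q)|m/N-q|\le\kappa_AyN^{-1/2}$.

Condition on such an $m$. The bids are i.i.d. with density $p$, and $b_N\le\bar b$. The mean of $\hat h$ is $\int K(z)p(\lambda+b_Nz)\,dz$, which Taylor's theorem places within $\frac12\bar g_2b_N^2\int z^2|K|$ of $h_0$. Apply Bernstein with $\sigma^2=\bar K^2\bar g/b_N$ and $B=2\bar K/b_N$. Except with probability at most $2e^{-y^2}$,
$$
|\hat h-h_0|\le\frac{\bar g_2b_N^2}2\int z^2|K|+\bar Ky\sqrt{\frac{2\bar g}{mb_N}}+\frac{4\bar Ky^2}{3mb_N}\le\kappa_h\,y\,N^{-2/5}.
$$
The last step uses $mb_N\ge qc_bN^{4/5}/2$, $y\ge1$ and $N\ge N_0(y)$. Substituting in (B.1) proves (5.1).

**Expectation.** Put $X=(W_G(\hat r)-\Delta-C_{\rm num}\varepsilon_N)_+\le\lambda$ and $C=C_\star N^{-2/5}$. By (5.1), $\mathbb P(X>Cy)\le4e^{-y^2}$ for $1\le y\le\sqrt{\log N}$. Therefore
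$$
\mathbb EX\le C\int_0^{\sqrt{\log N}}\mathbb P(X>Cy)\,dy+\frac{4\lambda}N\le C\Bigl(1+4\int_1^\infty e^{-y^2}dy\Bigr)+\frac{4\lambda}N\le2C+\frac{4\lambda}N.
$$
This proves (5.2). ∎

### B.2 The lower bound

*Proof of Proposition 5.3.* Rescaling values rescales regret by the same factor, so take $\lambda=1$. Put $A=1/4$ and $\gamma=1/(8n)$, and consider boundary hazards $h\in(1,1+\gamma]$.

**The chord and the floor are the worst cases.** For $0<z\le1/4$,
$$
2\le\frac{k'(z)}{k(z)}=\frac{n-1}{e^z-1}-1\le\frac nz,
$$
so $k(z)$ and $k(z)(1-z)$ both increase on $[0,1/4]$. By (3.1) and (3.3), every body satisfies
$$
R_H'(x)\le k(H(x))(1-H(x))\le k(Ax)(1-Ax),
$$
with equality for the chord.

For $x\in[0,1]$ and $0\le b\le1+\gamma$, put $\varphi_b(x)=k(A-b(1-x))(bx-1)$ if $bx>1$, and $\varphi_b(x)=0$ otherwise. When $bx>1$, we have $1-x\le b(1-x)<\gamma$. The argument of $k$ then lies in $[1/8,1/4]$, and
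$$
\partial_b\log\varphi_b(x)\ge\frac1{b-1/x}-8n(1-x)\ge\frac1\gamma-1\ge1. \tag{B.2}
$$
If a body has slope $b$ at $x$, convexity gives $H(x)\le A-b(1-x)$. Hence $-R_H'(x)\le\varphi_b(x)\le\varphi_h(x)$, with equality for the floor when $x>1/h$. Integrating the two derivative bounds gives
$$
U(r)=\int_r^1k(Ax)(1-Ax)\,dx,\qquad L_h(r)=\int_0^r\varphi_h(x)\,dx.
$$
Thus $U$ does not depend on $h$. Both integrands are nondecreasing in $x$ and lie in $[0,1]$.

**The minimax reserve moves.** Fix $h=1+\gamma/2$ and $0<\eta\le\gamma/2$. Let $r_0,\Delta_0$ be the minimax reserve and regret for $h$, and $r_1,\Delta_1$ those for $h+\eta$. By (B.2), $L_{h+\eta}\ge(1+\eta)L_h$, so $\Delta_1\ge\Delta_0>0$. The function $L_{h+\eta}-U$ is nondecreasing and 2-Lipschitz. It vanishes at $r_1$ and is at least $\eta\Delta_0$ at $r_0$. Therefore $r_0-r_1\ge\eta\Delta_0/2$.

By Theorem 4.3, $r_1>1/2$. On $[r_1,1)$ we thus have $-U'\ge\frac78k(\frac18)$, and convexity gives $L_{h+\eta}'\ge\Delta_1/r_1\ge\Delta_0$. Put
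$$
\rho=\frac{r_0+r_1}2,\qquad c_0=\frac{\Delta_0}4\min\Bigl\{\tfrac78k\bigl(\tfrac18\bigr),\ \Delta_0\Bigr\}.
$$
Every reserve $r\le\rho$ has excess regret at least $U(\rho)-U(r_0)\ge c_0\eta$ under $h$. Every reserve $r>\rho$ has excess regret at least $L_{h+\eta}(\rho)-L_{h+\eta}(r_1)\ge c_0\eta$ under $h+\eta$; for $r>1$ this uses (3.5).

**The records do not reveal the move.** Let $w=N^{-1/5}$, $\eta=w^2/2$ and $\psi(z)=(1-5z)(1-z)_+^3$. On $[0,\infty)$, the function $\psi$ is $C^2$, with $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$. Let $G_0$ and $G_N$ have body $x/4$ and conditional bid densities
$$
p_0(1+u)=(h+u)e^{-hu-u^2/2},\qquad p_N(1+u)=p_0(1+u)+\eta\,\psi(u/w),\qquad u\ge0.
$$
Their boundary hazards are $h$ and $h+\eta$. For large $N$, both densities are positive, with common bounds on their values and second derivatives.

A density $p$ with survival function $S$ has hazard derivative $(p'S+p^2)/S^2$, which equals $1$ for $p_0$. The perturbation changes $p$, $p'$ and $S$ by $O(w)$ on $[1,1+w]$, and leaves them unchanged afterwards. So the hazard of $p_N$ is increasing for large $N$. Both hazards jump upward at $1$, and hence $G_0$ and $G_N$ are MHR.

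For large $N$ we have $p_0\ge1/2$ on $[1,1+w]$. The two no-bid probabilities agree, so the laws of one record satisfy
$$
\chi^2=q\int\frac{(p_N-p_0)^2}{p_0}\le2\eta^2w=\frac1{2N}.
$$
The laws of $N$ records are therefore within total variation $1/2$. For any rule, randomized or not,
$$
\mathbb P_{G_0}(r^\pi\le\rho)+\mathbb P_{G_N}(r^\pi>\rho)\ge\tfrac12 .
$$
Under one of the two distributions, expected excess regret is at least $c_0\eta/4=c_0N^{-2/5}/8$. Take $\mathcal G_{\rm int}$ to consist of $G_0$ and all $G_N$ with $N$ sufficiently large. ∎
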